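\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\W}{\mathcal{W}}
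\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Exact Gain Limits for Energy-Based Attitude Control
with Reaction Wheel Momentum and Torque Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the proportional gain $k_p$ of an energy-based attitude controller can be when three orthogonal reaction wheels must respect hard momentum and torque limits, and the total angular momentum is below the capacity of one wheel. Urrios, Vazquez and Pacheco-Ramos recently proposed an explicit law for this problem and stated that it is safe for every inertia matrix whenever $k_p$ is below a bound $k_R$. We disprove this statement and replace it with two exact thresholds. For laws with their damping structure and arbitrary nonnegative weights, the threshold $k_D$ has a closed form, and $k_D/k_R$ can be arbitrarily small. For arbitrary controllers that never increase the same Lyapunov function, the threshold lies between $(\sqrt{13}/9)k_R$ and $k_R$, and both constants are optimal over positive-definite inertia matrices. Below each threshold, an explicit law with a small hysteresis in the attitude switch is safe and globally asymptotically stable (GAS). For the second threshold, a clipped proportional-derivative (PD) law with enough damping suffices. We also find the exact feedforward budget for tracking with the first structure, and a smaller gain range on which the original law is safe.
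\end{abstract}

\section{Introduction}

A spacecraft steered by reaction wheels must keep each wheel momentum within $h_{\max}$ and each motor torque within $u_{\max}$. The usual stability certificate is an energy $V$, the sum of the kinetic energy and an attitude potential proportional to a gain $k_p$~\cite{tsiotras}. This gain limits the speed of every maneuver from rest, so one wants it large. However, a saturated wheel can push in only one direction, and the other wheels must then dissipate energy on its behalf. We ask for the largest gain at which this remains possible. The closest earlier work falls into four groups.

\smallskip
\noindent\textbf{Saturated PD laws (torque limits only).} Simple saturated feedback is known to stabilize the attitude globally~\cite{su}. That analysis does not include wheel momentum limits.

\smallskip
\noindent\textbf{Barrier-based quadratic programs (both limits, conditional convergence).} The controller of~\cite{shahraki1} enforces both limits by relaxing its Lyapunov inequality. Its successor~\cite{shahraki2} guarantees convergence on sublevel sets where the constraints are inactive.

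\smallskip
\noindent\textbf{Passivity-preserving filters (energy barriers).} Safety filters built on energy-type barriers can preserve the passivity of a mechanical system~\cite{cortez,califano}. These results do not give a gain threshold for individually limited wheels.

\smallskip
\noindent\textbf{Momentum-weighted damping (both limits, explicit).} Urrios, Vazquez and Pacheco-Ramos~\cite{uvp} increase the damping of each wheel as it nears saturation, and rescale the damping to meet the torque limit. Their Theorem~III.2 asserts safety for every inertia matrix $\bJ$ when
\begin{equation}
 k_p<k_R\triangleq\frac{u_{\max}}{\sqrt{1+r^2}},\qquad
 r\triangleq\max_{i\ne j}\frac{|J_{ij}|}{J_{ii}}.
 \label{eq:kR}
\end{equation}
The proof assumes that the first wheel to reach its limit does so alone.

\smallskip
This paper shows that the omitted case changes the answer. Working with the model, the Lyapunov function and the momentum assumption of~\cite{uvp}, we obtain three gains
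\begin{equation}
 k_A\le k_D\le k_V\le k_R.
 \label{eq:chain}
\end{equation}
The original law is safe below $k_A$. The gain $k_D$ is the exact limit of momentum-weighted damping: above it every choice of weights fails on an open set of initial states, and below it an explicit choice is safe and GAS. The gain $k_V$ is the exact limit for all safe controllers that keep $V$ nonincreasing, and a sufficiently damped clipped PD law works at every smaller gain. Over positive-definite inertia matrices,
\begin{equation}
 \inf_{\bJ}\frac{k_D}{k_R}=0,\qquad
 \inf_{\bJ}\frac{k_V}{k_R}=\frac{\sqrt{13}}{9}.
 \label{eq:infs}
\end{equation}
Thus no controller certified by $V$ can improve on \eqref{eq:kR}. No constant safety factor repairs the law of~\cite{uvp}, whereas $\sqrt{13}/9$ is exactly the factor needed if the law may be changed.

The lower bounds concern a constant $k_p$, together with either this damping structure or this $V$. They do not exclude gain scheduling or other certificates. The convergence results use an arbitrarily small hysteresis in the attitude switch.

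Section~\ref{sec:dyn} fixes the model. Sections~\ref{sec:weighted} and~\ref{sec:any} establish the two thresholds, Section~\ref{sec:track} treats tracking, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes.

\section{Attitude Dynamics}
\label{sec:dyn}

\subsection{Problem Statement}

A rigid body with inertia $\bJ=\bJ^T\succ0$ carries one wheel on each body axis $\mathbf e_i$. These axes need not be principal, and there are no external torques. The wheel momenta form the vector $\bh$ and the motor torques the vector $\bu$. The body is to be brought to rest at a target attitude subject to
\begin{equation}
 \|\bu\|_\infty\le u_{\max},\qquad \|\bh\|_\infty\le h_{\max}.
 \label{eq:limits}
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of $\bJ$. Index sets used as subscripts select subvectors and submatrices. We set $\sign(0)=1$.

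\subsection{Attitude Representation}

The Modified Rodrigues Parameters $\bsig$ evolve with the body angular velocity $\bomega$ according to
\begin{equation}
 \dot\bsig=\tfrac14\left[(1-\|\bsig\|^2)\bI+2\bsig^\times+2\bsig\bsig^T\right]\bomega,
 \label{eq:kin}
\end{equation}
so $\|\dot\bsig\|=\frac14(1+\|\bsig\|^2)\|\bomega\|$. When $\|\bsig\|$ reaches a radius $\rho\ge1$, we replace $\bsig$ by its shadow $-\bsig/\|\bsig\|^2$. The choice in~\cite{uvp} is $\rho=1$. Our counterexamples stay in $\|\bsig\|<1$ and therefore hold for every $\rho$. For convergence we take $\rho>1$, a standard hysteresis~\cite{mayhew} that prevents switches from accumulating.

\subsection{Dynamics and Conservation Law}

With total momentum $\bH\triangleq\bJ\bomega+\bh$, the equations of motion are
\begin{equation}
 \bJ\dot\bomega=-\bomega\times\bH-\bu,\qquad \dot\bh=\bu.
 \label{eq:dyn}
\end{equation}
Hence $\dot\bH=-\bomega\times\bH$. The vector $\bH$ is fixed in inertial space, and $H_0\triangleq\|\bH\|$ is constant. Once the inertial momentum is given, $(\bsig,\bh)$ determines the state. We keep the hypothesis of~\cite{uvp}.

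\smallskip
\noindent\textbf{Assumption (A1)}: $\gamma\triangleq\frac12(h_{\max}-H_0)>0$.
\smallskip

For $\bp\triangleq-\bJ\bomega=\bh-\bH$, this assumption gives
\begin{equation}
 |h_i|\ge h_{\max}-\gamma\ \Longrightarrow\ \sign(h_i)\,p_i\ge\gamma.
 \label{eq:sign}
\end{equation}
An initial state is \emph{admissible} if it satisfies (A1), $\|\bsig\|\le1$ and $\|\bh\|_\infty<h_{\max}$. A law is \emph{safe} if, from every admissible state, it keeps $\|\bu\|_\infty\le u_{\max}$ and $\|\bh\|_\infty<h_{\max}$. By GAS we mean that $(\bsig,\bomega)=(\bzero,\bzero)$ is Lyapunov stable and attracts every admissible state.

\section{Momentum-Weighted Feedback Laws}
\label{sec:weighted}

\subsection{Lyapunov Function and Gain Threshold}

For $k_p>0$, the energy function and its derivative between switches are
\begin{align}
 V&\triangleq2k_p\log(1+\|\bsig\|^2)+\tfrac12\bomega^T\bJ\bomega,\label{eq:V}\\
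 \dot V&=\bomega^T(k_p\bsig-\bu).\label{eq:Vdot}
\end{align}
All our convergence proofs end with the following standard argument.

\begin{lemma}[Convergence]
\label{lem:conv}
Let $\rho>1$, and let $(\bsig,\bomega)$ satisfy \eqref{eq:kin} and $\bJ\dot\bomega=-k_p\bsig+\bff$ on $[0,\infty)$. If $\dot V\le-c\|\bomega\|^2$ and $\|\bff\|\le L\|\bomega\|$ for some constants $c,L>0$, then $(\bsig,\bomega)\to(\bzero,\bzero)$.
\end{lemma}
\begin{proof}
Each switch lowers $V$ by $4k_p\log\rho$, so there are finitely many. The function $\bomega$ is bounded and square integrable, and its derivative is bounded. Hence $\bomega\to\bzero$, and then $\bff\to\bzero$ and $\dot\bsig\to\bzero$. Integrating the equation for $\bomega$ over $[t,t+1]$ gives $\bsig(t)\to\bzero$.
\end{proof}

We call a control \emph{momentum-weighted} if, for almost every $t$,
\begin{equation}
 \bu=k_p\bsig+\bJ\bLam(t)\bJ\bomega,\qquad \bLam(t)\succeq0\ \text{diagonal}.
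 \label{eq:family}
\end{equation}
The weights may depend on the state and its history in any way. Every such control gives $\dot V\le0$. The law of~\cite{uvp} is the case
\begin{equation}
 \bLam=s\,k_d\bD,\qquad D_{ii}=|h_{\max}^2-h_i^2|^{-1},
 \label{eq:orig}
\end{equation}
where $k_d>0$ and $s$ is the largest number in $(0,1]$ for which $\|\bu\|_\infty\le u_{\max}$.

For an index $j$ and a set $S\subseteq\{1,2,3\}\setminus\{j\}$, define $\bw\in\mathbb R^3$ by
\begin{equation}
 w_j=1,\qquad \bw_S=-\bJ_{SS}^{-1}\bJ_{Sj},
 \label{eq:w}
\end{equation}
with any remaining entries zero. Then $(\bJ\bw)_S=\bzero$. Let $\W$ be the list of these twelve vectors, and set
\begin{equation}
 k_D\triangleq\min_{\bw\in\W}\frac{u_{\max}}{\|\bw\|},\qquad
 \|\ba\|_\W\triangleq\max_{\bw\in\W}|\bw^T\ba|.
 \label{eq:kD}
\end{equation}
If the weights of the wheels in $S$ cancel their share of a torque $\ba$, then wheel $j$ is left with the torque $\bw^T\ba$. Keeping only $|S|\le1$ in \eqref{eq:kD} gives $k_R$. The three remaining vectors describe two wheels saturating together.

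\subsection{Loss of Safety Above the Threshold}

\begin{theorem}[Failure of all weights]
\label{thm:fail}
Let $k_p>k_D$, and fix any inertial momentum satisfying (A1). There are $\tau>0$ and a nonempty open set of admissible initial states $(\bsig,\bh)$ from which no control of the form \eqref{eq:family} satisfies \eqref{eq:limits} on $[0,\tau]$.
\end{theorem}
\begin{proof}
Choose $\bw\in\W$, with its $S$ and $j$, and $\bar\bsig$ with $\|\bar\bsig\|<1$, such that $2g\triangleq k_p\bw^T\bar\bsig-u_{\max}>0$. Put
\[
 \bar h_i=\begin{cases}
 h_{\max}\sign(w_i),& i\in S,\\
 -(h_{\max}-\gamma)\sign((\bJ\bw)_i),& i\notin S.
 \end{cases}
\]
On a neighborhood $\mathcal N$ of $(\bar\bsig,\bar\bh)$ we have $\|\bsig\|<1$, $k_p\bw^T\bsig\ge u_{\max}+g$, and
\[
 (\bJ\bw)_i(\bJ\bomega)_i\ge0,\qquad i=1,2,3.
\]
For $i\in S$ the first factor vanishes. For $i\notin S$ the inequality follows from \eqref{eq:sign} and continuity.

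Under \eqref{eq:limits}, $\dot\bsig$ and $\dot\bh$ are uniformly bounded. So there is $\tau>0$ such that all trajectories satisfying \eqref{eq:limits} and starting in a smaller neighborhood stay in $\mathcal N$ on $[0,\tau]$. There, \eqref{eq:family} gives
\[
 \bw^T\bu=k_p\bw^T\bsig+\sum_i\Lambda_{ii}(\bJ\bw)_i(\bJ\bomega)_i\ge u_{\max}+g.
\]
Consequently $\sum_{i\in S}w_i\dot h_i=\bw^T\bu-u_j\ge g$, and the quantity $\sum_{i\in S}w_i(\bar h_i-h_i)$ falls by at least $g\tau$. It is nonnegative under \eqref{eq:limits}, and it starts below $g\tau$ whenever $\bh(0)$ is close enough to $\bar\bh$. This is a contradiction.
\end{proof}

\begin{remark}[The published safety theorem]
\label{rem:false}
The law \eqref{eq:orig} obeys the torque limit by construction. If $k_D<k_p<k_R$, it must therefore drive a wheel to $h_{\max}$ in finite time from these states, for every $k_d>0$. This contradicts \cite[Theorem~III.2]{uvp}.

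The interval is nonempty even for nearly spherical bodies. Take $\bJ=\bI-\varepsilon\mathbf1\mathbf1^T$ with $\mathbf1=(1,1,1)^T$ and $0<\varepsilon<1/3$. Then $r=\varepsilon/(1-\varepsilon)$, while $\W$ contains $(x,x,1)^T$ with $x=\varepsilon/(1-2\varepsilon)>r$.
\end{remark}

\subsection{Regulation Control Law}

We now construct weights that work whenever $\rho k_p<k_D$. Fix $k_d,\alpha>0$. With $\ba=k_p\bsig$, $\bz=k_d\bJ\bp$ and $\eta=u_{\max}-\|\ba\|_\W>0$, let
\begin{equation}
 \hat\bu=\ba-s\bz,\qquad s=\frac{\eta}{\max\{\eta,\|\bz\|_\W\}}.
 \label{eq:uhat}
\end{equation}
This is the scaling idea of~\cite{uvp} applied in the norm \eqref{eq:kD}. It ensures $\|\hat\bu\|_\W\le u_{\max}$.

Put $\beta_i=\alpha(h_{\max}^2-h_i^2)$. For each $S\subseteq\{i:p_i\ne0\}$, form the candidate
\begin{equation}
 \bu=\hat\bu-\bJ\bmu,\qquad
 \bmu_S=\bJ_{SS}^{-1}\bigl(\hat u_i-\beta_i/p_i\bigr)_{i\in S},
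 \label{eq:law}
\end{equation}
with $\mu_i=0$ outside $S$. The control is any candidate that passes the tests
\begin{equation}
 p_i\mu_i\ge0,\qquad p_iu_i\le\beta_i,\qquad i=1,2,3.
 \label{eq:tests}
\end{equation}
There are at most eight candidates, and the inverses are constant. As in explicit predictive control~\cite{bemporad}, the number of operations is bounded and no iteration is needed.

The law is well defined for $\|\bh\|_\infty<h_{\max}$. To see this, project $\hat\bu$, in the inner product given by $\bJ^{-1}$, onto the polyhedron $\{\bu:p_iu_i\le\beta_i\ \forall i\}$, which contains $\bzero$. The unique projection is characterized by feasibility and
\begin{equation}
\begin{gathered}
 \bu=\hat\bu-\bJ\bmu,\qquad \mu_i=\nu_ip_i,\\
 \nu_i\ge0,\qquad \nu_i(\beta_i-p_iu_i)=0.
\end{gathered}
\label{eq:kkt}
\end{equation}
Every candidate passing \eqref{eq:tests} satisfies these conditions. Conversely, the projection is the candidate with $S=\{i:\mu_i\ne0\}$. In particular, the law has the form \eqref{eq:family}, with $\Lambda_{ii}=sk_d+\nu_i$.

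\subsection{Safety and Stability}

The projection does not impose the torque limit, but the next lemma shows that the limit holds anyway. Its proof adapts the convex-hull property of weighted least squares, due to Dikin (see~\cite{dikin}) and to Ben-Tal and Teboulle~\cite{bental}.

\begin{lemma}[Torque redistribution]
\label{lem:hull}
If $\bu=\ba-\bJ\bmu$ and $\mu_iu_i\ge0$ for all $i$, then $\|\bu\|_\infty\le\|\ba\|_\W$.
\end{lemma}
\begin{proof}
Suppose first that $\mu_i=q_iu_i$ with $q_i\ge0$, so that $(\bI+\bJ\diag(q))\bu=\ba$. Write $q^S=\prod_{i\in S}q_i$, with empty products and determinants equal to one. The determinants in Cramer's rule are affine in each $q_i$. Hence
\[
 \bu=\frac{\sum_S q^S\det(\bJ_{SS})\,\mathbf c^S}{\sum_S q^S\det(\bJ_{SS})}
\]
for vectors $\mathbf c^S$ independent of $q$, where $S$ runs over the subsets of $\{1,2,3\}$. Thus $\bu$ is a convex combination of the $\mathbf c^S$.

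To identify $\mathbf c^S$, set $q_i=\theta$ on $S$ and $q_i=0$ elsewhere, and let $\theta\to\infty$. Then $\bmu_S=(\theta^{-1}\bI+\bJ_{SS})^{-1}\ba_S\to\bJ_{SS}^{-1}\ba_S$, so
\[
 c^S_j=a_j-\bJ_{jS}\bJ_{SS}^{-1}\ba_S .
\]
This is zero for $j\in S$. For $j\notin S$ it equals $\bw^T\ba$, with $\bw$ from \eqref{eq:w}. The bound follows.

In general, apply this case to $\bu+\varepsilon\bmu$ and $\ba+\varepsilon\bmu$, and let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}[Safety and GAS below $k_D$]
\label{thm:achieve}
Let $\rho>1$, $\rho k_p<k_D$ and $k_d,\alpha>0$. Under (A1), the law \eqref{eq:uhat}--\eqref{eq:tests} is safe, keeps $V$ nonincreasing, and makes the origin GAS.
\end{theorem}
\begin{proof}
\textit{Torque.} By \eqref{eq:kkt}, $\mu_iu_i=\nu_i\beta_i\ge0$. Lemma~\ref{lem:hull} gives $\|\bu\|_\infty\le\|\hat\bu\|_\W\le u_{\max}$.

\textit{Well-posedness.} Consider a state with $\|\bh\|_\infty<h_{\max}$. If $p_i=0$ there, then $|p_iu_i|\le|p_i|u_{\max}<\beta_i$ nearby, so constraint $i$ can be dropped. Locally, the remaining constraints describe a fixed convex cone translated by a smooth function of the state. Projection onto this cone is nonexpansive, so $\bu$ is locally Lipschitz.

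\textit{Angular momentum.} If $|h_i|\ge h_{\max}-\gamma$, then \eqref{eq:sign} and \eqref{eq:tests} yield
\[
 \frac{d}{dt}|h_i|\le\frac{\beta_i}{\gamma}\le\frac{2\alpha h_{\max}}{\gamma}\,(h_{\max}-|h_i|).
\]
The limit is therefore never reached, and solutions exist for all $t\ge0$.

\textit{Stability.} Equations \eqref{eq:Vdot} and \eqref{eq:family} give $\dot V\le-sk_d\|\bJ\bomega\|^2$, which implies Lyapunov stability. The factor $s$ has a positive lower bound, because $\bz$ is bounded and $\eta\ge u_{\max}(1-\rho k_p/k_D)$.

For small $\bomega$ we have $|h_i|\le H_0+\gamma$ and $|p_i|u_{\max}<\beta_i$, so $\bmu=\bzero$. The bounded function $\bff=k_p\bsig-\bu-\bomega\times\bH$ is thus $O(\|\bomega\|)$, and Lemma~\ref{lem:conv} applies.
\end{proof}

Every $k_p<k_D$ admits some $\rho>1$ with $\rho k_p<k_D$. Theorems~\ref{thm:fail} and~\ref{thm:achieve} therefore identify $k_D$ as the supremum of the safe gains in the family \eqref{eq:family}.

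\subsection{A Safe Range for the Original Weights}

The weights \eqref{eq:orig} can be kept if the gain is below
\begin{equation}
 k_A\triangleq\frac{2\sqrt{\lambda_{\min}\lambda_{\max}}}{\lambda_{\min}+\lambda_{\max}}\,u_{\max}.
 \label{eq:kA}
\end{equation}

\begin{proposition}[Original law]
\label{prop:orig}
Let $\rho\ge1$, $\rho k_p<k_A$ and $k_d>0$. Every solution under \eqref{eq:family}--\eqref{eq:orig} from an admissible state satisfies $\sup_t\|\bh\|_\infty<h_{\max}$. If $\rho>1$, the origin is GAS.
\end{proposition}
\begin{proof}
Let $d=h_{\max}-\|\bh\|_\infty$ and $\bn=\bD\bp$, so that $\bu=k_p\bsig-sk_d\bJ\bn$. For $0<d\le\gamma$, \eqref{eq:sign} gives $\|\bn\|\ge\gamma/(2h_{\max}d)$. For small $d$ we therefore have $s<1$ and $\|\bu\|\ge\|\bu\|_\infty=u_{\max}$.

A positive multiple of $\bJ\bn$ lies within $\rho k_p$ of $-\bu$, so the angle between $\bJ\bn$ and $-\bu$ is at most $\arcsin(\rho k_p/u_{\max})$. The Kantorovich inequality~\cite[Sec.~7.4]{horn}, in the form
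\[
 \bn^T\bJ\bn\ge(k_A/u_{\max})\|\bn\|\,\|\bJ\bn\|,
\]
bounds the angle between $\bn$ and $\bJ\bn$ by $\arccos(k_A/u_{\max})$. The two bounds sum to less than $\pi/2$. Thus $\bn^T\bu\le-c/d$ for some $c>0$ and all small $d$.

Now consider the barrier
\[
 b=-\sum_i\sum_{\epsilon=\pm1}(h_{\max}+\epsilon H_i)\log(h_{\max}+\epsilon h_i).
\]
By (A1), $b\to\infty$ exactly when $d\to0$, uniformly over $\|\bH\|=H_0$. Its gradient in $\bh$ is $2h_{\max}\bn$. Since $\dot\bH$ is bounded,
\[
 \dot b\le-2h_{\max}c/d+O(|\log d|)<0
\]
for small $d$. Hence $b$ is bounded above, and $d$ is bounded away from zero. Then $\bD$ is bounded and $s$ has a positive lower bound. For $\rho>1$, Lemma~\ref{lem:conv} and $\dot V\le0$ give GAS.
\end{proof}

Comparison with Theorem~\ref{thm:fail} shows that $k_A\le k_D$.

\section{Arbitrary Feedback Laws}
\label{sec:any}

\subsection{Gain Threshold and Clipped PD Law}

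We now drop the structure \eqref{eq:family} and require only that $V$ does not increase. By \eqref{eq:Vdot}, wheel $i$ removes energy when $u_i$ has the sign of $\omega_i$. It is \emph{blocked} from doing so if $\omega_i\ne0$ and $h_i=h_{\max}\sign(\omega_i)$. Let $B$ be the set of blocked wheels at $(\bomega,\bh)$, and define
\begin{equation}
 k_V\triangleq u_{\max}\inf\frac{\Sigma}{\|\bomega\|},\qquad
 \Sigma\triangleq\sum_{i\notin B}|\omega_i|.
 \label{eq:kV}
\end{equation}
The infimum runs over all pairs with
\begin{equation}
 \bomega\ne\bzero,\quad \|\bh\|_\infty\le h_{\max},\quad \|\bJ\bomega+\bh\|<h_{\max}.
 \label{eq:pairs}
\end{equation}
By scaling, $k_V/u_{\max}$ depends only on $\bJ$. Taking $\bh=\bzero$ and a small $\bomega$ along $\mathbf e_1$ shows that $k_V\le u_{\max}$.

The matching controller is a PD law whose torque limit tapers to zero over the last $\delta$ units of wheel momentum:
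\begin{equation}
\begin{gathered}
 u_i=\max\bigl\{-\ell(-h_i),\,\min\{k_p\sigma_i+k_d\omega_i,\,\ell(h_i)\}\bigr\},\\
 \ell(x)\triangleq u_{\max}\min\{1,(h_{\max}-x)/\delta\}.
\end{gathered}
\label{eq:pd}
\end{equation}

\subsection{Safety and Stability}

\begin{theorem}[Exact limit for all controllers]
\label{thm:any}
(i) If $k_p>k_V$, there are $\tau>0$ and a nonempty open set of admissible initial states $(\bsig,\bomega,\bh)$ from which every measurable control satisfying \eqref{eq:limits} on $[0,\tau]$ gives $V(\tau)>V(0)$.

(ii) Suppose that (A1) holds, $\rho>1$, $\rho k_p<k_V$, $0<\delta\le\gamma$, and
\begin{equation}
 k_d>\frac{3u_{\max}^2\lambda_{\max}}{\gamma\,(k_V-\rho k_p)}.
 \label{eq:kd}
\end{equation}
Then, at this value of $H_0$, the law \eqref{eq:pd} is safe, keeps $V$ nonincreasing, and makes the origin GAS.
\end{theorem}
\begin{proof}
\textit{Step 1 (lower bound).} Choose $(\bar\bomega,\bar\bh)$ satisfying \eqref{eq:pairs}, with blocked set $B$, and $\bar\bsig$ with $\|\bar\bsig\|<1$, such that
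\[
 2g\triangleq k_p\bar\bsig^T\bar\bomega-u_{\max}\sum_{i\notin B}|\bar\omega_i|>0.
\]
Let $P=\sum_{i\in B}\bar\omega_i(\bar h_i-h_i)$. Under \eqref{eq:limits}, $P\ge0$ and
\[
 \dot V-\dot P\ge k_p\bsig^T\bomega
 -u_{\max}\Bigl(\sum_{i\notin B}|\omega_i|+\sum_{i\in B}|\omega_i-\bar\omega_i|\Bigr).
\]
The right side is at least $g$ on a neighborhood of $(\bar\bsig,\bar\bomega,\bar\bh)$ in which $\|\bsig\|<1$. Trajectories starting in a smaller neighborhood stay there for a time $\tau$ independent of the control. Hence $V(\tau)\ge V(0)-P(0)+g\tau$. Taking $\bh(0)$ close enough to $\bar\bh$ proves (i).

\textit{Step 2 (safety).} The law \eqref{eq:pd} is Lipschitz. For $\|\bh\|_\infty\le h_{\max}$ it obeys the torque limit and gives $\pm\dot h_i\le u_{\max}(h_{\max}\mp h_i)/\delta$. So no wheel reaches its limit, and solutions exist for all time.

\textit{Step 3 (dissipation).} Put $\ell_i=\ell(\sign(\omega_i)h_i)$ and $S=\{i:\omega_i\ne0,\ \ell_i<u_{\max}\}$.

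\emph{Case 1} ($S=\emptyset$): since $|k_p\sigma_i|\le\rho k_p<u_{\max}$,
\[
 \dot V\le-\sum_i|\omega_i|\min\{k_d|\omega_i|,\ u_{\max}-\rho k_p\}.
\]

\emph{Case 2} ($S\ne\emptyset$): here \eqref{eq:sign} gives $\|\bomega\|\ge\gamma/\lambda_{\max}$. Form $\bh'$ from $\bh$ by moving $h_i$ to $h_{\max}\sign(\omega_i)$ for each $i\in S$. Then
\[
 \|\bJ\bomega+\bh'\|\le H_0+\sqrt3\,\gamma<h_{\max}.
\]
The pair $(\bomega,\bh')$ satisfies \eqref{eq:pairs} and has blocked set $S$. Therefore
\[
 \sum_i\ell_i|\omega_i|\ge u_{\max}\sum_{i\notin S}|\omega_i|\ge k_V\|\bomega\|.
\]
Moreover, $\sign(\omega_i)u_i\ge\min\{\ell_i,\,k_d|\omega_i|-u_{\max}\}$, so
\begin{align*}
 \omega_iu_i&\ge\ell_i|\omega_i|-|\omega_i|\max\{0,\,2u_{\max}-k_d|\omega_i|\}\\
 &\ge\ell_i|\omega_i|-u_{\max}^2/k_d.
\end{align*}
Summing and using \eqref{eq:kd}, we obtain
\[
 \dot V\le-(k_V-\rho k_p)\frac{\gamma}{\lambda_{\max}}+\frac{3u_{\max}^2}{k_d}<0.
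\]

\textit{Step 4 (convergence).} Since $\bomega$ is bounded, the two cases give $\dot V\le-c\|\bomega\|^2$ for some $c>0$. For small $\bomega$, we have $|h_i|\le h_{\max}-\gamma$ and $\bu=k_p\bsig+k_d\bomega$. Lemma~\ref{lem:conv} now proves (ii).
\end{proof}

Part (i) and Theorem~\ref{thm:achieve} show that $k_D\le k_V$.

\begin{remark}[Tuning]
The inertia enters \eqref{eq:pd} only through the gains, and any lower bound on $k_V$ that exceeds $\rho k_p$ may be used in \eqref{eq:kd}. Condition \eqref{eq:kd} is needed only in Case~2. Thus $k_d$ may be any positive Lipschitz function of $\bh$ that satisfies \eqref{eq:kd} where $\|\bh\|_\infty\ge h_{\max}-\delta$. Note that $k_V$ is a worst case over (A1), whereas $k_D$ is exact for each total momentum separately.
\end{remark}

\subsection{The Optimal Constant}

\begin{theorem}[Sharp comparison with $k_R$]
\label{thm:const}
For every $\bJ=\bJ^T\succ0$,
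\[
 \frac{\sqrt{13}}{9}\,k_R\le k_V\le k_R,
\]
and neither constant can be improved.
\end{theorem}
\begin{proof}
\textit{Step 1 (upper bound).} If $\bJ$ is diagonal, then $k_D=k_R=u_{\max}$, so $k_V=k_R$. Otherwise, let $i,j$ attain $r$ in \eqref{eq:kR}. For $0<\theta<1$ and small $\varepsilon>0$, take
\[
 \bomega=\varepsilon\bigl(\mathbf e_j-\theta(J_{ij}/J_{ii})\mathbf e_i\bigr).
\]
Set $h_i=h_{\max}\sign(\omega_i)$, and $h_l=-(\bJ\bomega)_l$ for $l\ne i$. Then $\|\bJ\bomega+\bh\|=h_{\max}-\varepsilon(1-\theta)|J_{ij}|$, so \eqref{eq:pairs} holds with $B=\{i\}$. Thus $k_V\le u_{\max}/\sqrt{1+\theta^2r^2}$. Let $\theta\to1$.

\textit{Step 2 (lower bound).} Consider a pair satisfying \eqref{eq:pairs}. We must prove
\begin{equation}
 \frac{\|\bomega\|^2}{(1+r^2)\Sigma^2}\le\frac{81}{13}.
 \label{eq:goal}
\end{equation}
For $i\in B$ we have $\omega_i(\bJ\bomega)_i=\omega_iH_i-|\omega_i|h_{\max}<0$, and hence
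\begin{equation}
 |\omega_i|\le r\sum_{l\ne i}|\omega_l|.
 \label{eq:row}
\end{equation}
Also, $0<\bomega^T\bJ\bomega=\bomega^T\bH-\bomega^T\bh$ implies
\begin{equation}
 \sum_{i\in B}|\omega_i|-\Sigma<\|\bomega\|.
 \label{eq:energy}
\end{equation}
Since $\|\bomega\|_1\ge\|\bomega\|$, this forces $\Sigma>0$, so $|B|\le2$. If $|B|\le1$, then \eqref{eq:row} gives $\|\bomega\|^2\le(1+r^2)\Sigma^2$, and \eqref{eq:goal} holds.

If $|B|=2$, let $x\ge y>0$ be the two values of $|\omega_i|/\Sigma$ with $i\in B$. By \eqref{eq:row}, $r\ge x/(1+y)$. The left side of \eqref{eq:goal} is thus at most
\[
 F(x,y)=(1+y)^2\,\frac{x^2+1+y^2}{x^2+(1+y)^2}.
\]
For $y\le1$, we have $F\le4$. For $y>1$, squaring \eqref{eq:energy} gives $xy<x+y$, so $x<y/(y-1)$ and $y<2$. As $F$ increases with $x$,
\[
 F(x,y)\le F\Bigl(\frac{y}{y-1},y\Bigr)=\frac{(y^3+1)^2}{y^4-y^2+1}.
\]
This is at most $81/13$ because, with $\zeta=y-1\in(0,1)$,
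\begin{multline*}
 81(y^4-y^2+1)-13(y^3+1)^2\\
 =(1-\zeta)(13\zeta^5+91\zeta^4+205\zeta^3\\
 {}+167\zeta^2+35\zeta+29)>0.
\end{multline*}

\textit{Step 3 (sharpness).} Diagonal matrices attain the upper bound. For the lower bound, fix $1<x<2$ and let
\[
 \bJ_0=\begin{pmatrix}x+1&-x&-x\\-x&x+1&-x\\-x&-x&2x^2\end{pmatrix},\qquad
 \bv=\begin{pmatrix}x\\x\\1\end{pmatrix}.
\]
The eigenvalues of $\bJ_0$ are $0$, $2x+1$ and $2x^2+1$, and $\bJ_0\bv=\bzero$. Take $\bh=h_{\max}(1,1,-1)^T$. Since $x<2$ gives $\|\bv\|>2x-1$, there is $\bH$ with $\|\bH\|<h_{\max}$ and $\bv^T(\bH-\bh)>0$.

Set $\bJ=\bJ_0+\varepsilon\bI$ and $\bomega=\bJ^{-1}(\bH-\bh)$, so that \eqref{eq:pairs} holds. As $\varepsilon\downarrow0$, $\varepsilon\bomega$ tends to a positive multiple of $\bv$. Hence $B=\{1,2\}$ for small $\varepsilon$, and $\Sigma/\|\bomega\|\to1/\|\bv\|$. Also $r\to x/(x+1)$. Therefore
\[
 \limsup_{\varepsilon\downarrow0}\frac{k_V}{k_R}\le\sqrt{\frac{1+x^2/(x+1)^2}{2x^2+1}}.
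\]
The right side tends to $\sqrt{13}/9$ as $x\to2$.
\end{proof}

This completes the proof of \eqref{eq:chain} and of the second identity in \eqref{eq:infs}.

\begin{remark}[Physical inertia matrices]
Like~\cite{uvp}, we allow every positive-definite $\bJ$. The matrices in Step~3 violate the triangle inequality for principal moments when $\varepsilon$ is small. Repeating that step with the slender body $\bJ_0=\|\bv\|^2\bI-\bv\bv^T$ gives $r\to4/5$. The best constant over physical bodies therefore lies between $\sqrt{13}/9\approx0.401$ and $\sqrt{41}/15\approx0.427$.
\end{remark}

\section{Extension to Attitude Tracking}
\label{sec:track}

\subsection{Error Coordinates and Dynamics}

Following~\cite{uvp}, let $\bsig_e$ and $\bR_e$ describe the attitude relative to a reference with $C^1$ angular velocity $\bomega_d$. Let $\bomega_e=\bomega-\bR_e\bomega_d$. The pair $(\bsig_e,\bomega_e)$ obeys \eqref{eq:kin}, and
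\[
 \bJ\dot\bomega_e=\bxi-\bu,\quad
 \bxi\triangleq-\bomega\times\bH-\bJ(\dot\bR_e\bomega_d+\bR_e\dot\bomega_d).
\]
With $\bh_d=\bH-\bJ\bR_e\bomega_d$, we have $-\bJ\bomega_e=\bh-\bh_d$. We use two hypotheses of the type introduced in~\cite{uvp}:
\begin{enumerate}
\item[(A2)] $\bar H\triangleq H_0+\lambda_{\max}\sup_t\|\bomega_d\|<h_{\max}$;
\item[(A3)] $\|\bxi\|_\infty\le\bar\xi$ along the trajectory.
\end{enumerate}
Since $\|\bh_d\|\le\bar H$, implication \eqref{eq:sign} holds for $\bp=-\bJ\bomega_e$ and $\gamma=\frac12(h_{\max}-\bar H)$.

\subsection{The Exact Feedforward Budget}

The tracking version of \eqref{eq:family} is
\begin{equation}
 \bu=k_p\bsig_e+\bxi+\bJ\bLam(t)\bJ\bomega_e.
 \label{eq:familye}
\end{equation}
Define
\begin{equation}
 \xi_D\triangleq\min_{\bw\in\W}\frac{u_{\max}-k_p\|\bw\|}{\|\bw\|_1}.
 \label{eq:xiD}
\end{equation}
The budget $\xi^*$ in \cite[Proposition~IV.1]{uvp} is this minimum restricted to $|S|\le1$.

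\begin{proposition}[Tracking threshold]
\label{prop:track}
Let $0<k_p<k_D$.

(i) Let $\bar\xi<\xi_D$, and let $\rho>1$ be close enough to one. Use \eqref{eq:uhat}--\eqref{eq:tests} with $\ba=k_p\bsig_e+\bxi$ and $\bp=-\bJ\bomega_e$. Every trajectory from an admissible state on which (A2) and (A3) hold satisfies $\|\bu\|_\infty\le u_{\max}$, $\|\bh\|_\infty<h_{\max}$ and $(\bsig_e,\bomega_e)\to(\bzero,\bzero)$.

(ii) Let $\bar\xi>\xi_D$. There are a smooth reference satisfying (A2) and an admissible initial state such that (A3) holds for as long as \eqref{eq:limits} does, yet every control of the form \eqref{eq:familye} violates \eqref{eq:limits}.
\end{proposition}
\begin{proof}
(i) Choose $\rho$ so that $\rho k_p\|\bw\|+\bar\xi\|\bw\|_1<u_{\max}$ for all $\bw\in\W$. Then $\eta$ has a positive lower bound. The proof of Theorem~\ref{thm:achieve} applies in error coordinates, with $\bh_d,\bar H$ in place of $\bH,H_0$, and with $\bff=\ba-\bu$.

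(ii) Choose $\bw\in\W$, $\|\bar\bsig\|<1$ and $\|\bxi_0\|_\infty<\bar\xi$ such that $\bw^T(k_p\bar\bsig+\bxi_0)>u_{\max}$. Let $\phi$ be smooth, with $\phi(0)=0$, $\phi'(0)=1$, $|\phi'|\le1$, and $\phi=0$ on $[1,\infty)$. Take $H_0=0$, $\bsig_e(0)=\bar\bsig$ and
\[
 \bomega_d(t)=-\varepsilon\,\phi(t/\varepsilon)\,\bR_e(0)^T\bJ^{-1}\bxi_0.
\]
While \eqref{eq:limits} holds, $\bomega_e$ is bounded uniformly for $\varepsilon\le1$, so $\bxi(t)=\phi'(t/\varepsilon)\bxi_0+O(\varepsilon)$. Fix $\varepsilon$ small enough for (A2) and (A3).

As $t\downarrow0$, $\bxi(t)\to\bxi_0$ uniformly over these trajectories. Thus $\bw^T(k_p\bsig_e+\bxi)\ge u_{\max}+g$ on some interval $[0,\tau]$, with $g,\tau>0$ independent of $\bh(0)$. Choose $\bh(0)$ as in the proof of Theorem~\ref{thm:fail}. That proof, with $\bomega_e$ in place of $\bomega$, gives the same contradiction.
\end{proof}

\section{Examples}
\label{sec:ex}

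All inertia matrices in this section are physically realizable. The estimates are analytic and involve no numerical integration.

\subsection{Setup}

Choose units with $h_{\max}=u_{\max}=1$, and let
\[
 \bJ=1000\begin{pmatrix}9&-4&-4\\-4&9&-4\\-4&-4&9\end{pmatrix}.
\]
The principal moments are in the ratio $1:13:13$, and the wheels are mounted symmetrically around the long axis. A longest vector in $\W$ is $\bw=(0.8,0.8,1)^T$, for which $\bJ\bw=2600\,\mathbf e_3$. Hence
\[
 k_D=5/\sqrt{57}\approx0.662,\qquad k_R=9/\sqrt{97}\approx0.914.
\]

\subsection{Regulation: Saturation from Rest}

Apply the original law \eqref{eq:orig} with $k_p=0.86<k_R$. Theorem~\ref{thm:fail} supplies unsafe initial states for every $k_d$. For $0<k_d\le10^{-9}$, we show that a failure occurs even from $\bomega(0)=\bh(0)=\bzero$. Take
\[
 k_p\bsig(0)=\ba_0=(0.56,\,0.56,\,0.28)^T,
\]
so that $\|\bsig(0)\|<0.98$. Here $\bu=k_p\bsig-sk_d\bJ\bn$ with $n_i=h_i/(1-h_i^2)$.

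Suppose that $\|\bh\|_\infty<1$ on $[0,2.2]$. Then $\|\bomega\|\le\sqrt3/1000$, no switch occurs, and $\|k_p\bsig-\ba_0\|\le0.002$. While $\|\bh\|_\infty\le0.99$, we have $|n_i|<50$ and therefore $\|\bu-\ba_0\|_\infty\le0.003$. Since $0.563\cdot1.75<0.99$, this estimate holds on $[0,1.75]$, where it gives $|h_3|<0.5$.

The torque limit then gives $|h_3|<0.95$ and $|n_3|<10$ on $[0,2.2]$. Throughout that interval,
\[
 \bw^T\bu\ge1.176-0.002\|\bw\|-26000\,k_d>1.17.
\]
Thus $\bw^T\bh(2.2)>2.57$. But $\bw^T\bh(2.2)<1.6+0.95=2.55$, a contradiction. A wheel reaches its limit by $t=2.2$.

\subsection{Other Controllers and Tracking}

For the same spacecraft, take $\bh=(1,1,-1)^T$ and $\bomega=(3,3,7)^T/26000$. Then $\bH=\frac12\mathbf1$ and $B=\{1,2\}$, so $k_V\le7/\sqrt{67}<0.86$. At the gain used above, no controller at all can be safe and keep $V$ nonincreasing from every admissible state.

For tracking with $k_p=0.2$, the published budget is $\xi^*\approx0.54$, whereas $\xi_D\approx0.27$. By Proposition~\ref{prop:track}(ii), the safety assertion of \cite[Proposition~IV.1]{uvp} fails even at this low gain.

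\subsection{Dependence on the Inertia}

For $m\ge1$, let
\[
 \bJ=2m^2\bI-(2m^2-1)\bv\bv^T,\qquad \bv=\frac{(m,m,1)^T}{\sqrt{2m^2+1}}.
\]
The principal moments are $1,2m^2,2m^2$. The vector $\bw=(x,x,1)^T$ with $x=(2m^2-1)/(4m)$ satisfies $(\bJ\bw)_1=(\bJ\bw)_2=0$, so it belongs to $\W$. Its norm equals $u_{\max}/k_A$. Since $k_A\le k_D$,
\[
 k_A=k_D=\frac{2\sqrt2\,m}{2m^2+1}\,u_{\max}.
\]
For these bodies, this is the exact safety threshold of the original law itself. It tends to zero as $m\to\infty$, while $r\to1$ and $k_R\to u_{\max}/\sqrt2$. This proves the first identity in \eqref{eq:infs}. By Theorem~\ref{thm:const}, the clipped PD law admits gains larger by an unbounded factor.

In contrast, the spacecraft simulated in~\cite{uvp} has principal moments $15,10,8$, so $k_A\approx0.9526\,u_{\max}$. The regulation gains used there are at most $0.95\,u_{\max}$. Proposition~\ref{prop:orig} covers them, which explains why those simulations show no violation.

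\section{Conclusion}
\label{sec:conc}

Under (A1), simultaneous saturation of two wheels can lower the admissible proportional gain below the published bound. We found the exact limit for momentum-weighted damping and the exact limit for all controllers that dissipate the energy \eqref{eq:V}. Below each limit we gave an explicit law that is safe and, with hysteresis, GAS. The first limit can be an arbitrarily small fraction of $k_R$, while the second is never less than $\sqrt{13}/9$ of it.

We have not decided the endpoint gains $k_p=k_D$ and $k_p=k_V$. It also remains open whether the particular weights \eqref{eq:orig} are safe throughout $k_A\le k_p<k_D$, and what the optimal constant in Theorem~\ref{thm:const} is for physical inertia matrices.

\end{document}
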